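# Pointwise Adaptive Estimation of a Multivariate Function in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation at a point of a function of $d$ variables observed in Gaussian white noise. We determine all the families of rates that one estimator can achieve over the scale of anisotropic Hölder spaces, up to constants that depend neither on the noise level nor on $d$. We construct a collection of kernel procedures and prove that every estimator is dominated, on all the spaces at once, by one of them. This gives the dependence of the minimax and adaptive rates on the dimension. For isotropic smoothness $\gamma$ they contain the factor $d^{\max(1,\gamma/2)}$, and the price for adaptation is bounded if and only if $d$ is at least of order $\log\log(1/\varepsilon)$.

*Keywords and phrases:* adaptive estimation, anisotropy, complete class, high dimension, pointwise risk, white noise.

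*AMS subject classification:* 62G05, 62G20, 62C07.

## 1 Introduction

This paper describes, for every dimension and every noise level, the accuracies with which a single procedure can recover the value of a multivariate signal whose smoothness is unknown.

Pointwise adaptation has a logarithmic price (Lepski, 1990; Brown and Low, 1996). For univariate and isotropic scales, exact constants were obtained by Lepski and Spokoiny (1997), Tsybakov (1998) and Klemelä and Tsybakov (2001). For anisotropic Hölder spaces, Goldenshluger and Lepski (2008) gave a general selection rule. Klutchnikoff (2014) constructed an estimator that loses nothing on the smoothest space of the scale, and proved that an improvement of its rate on one space causes a polynomial loss on all spaces of larger effective smoothness. Rebelles (2015) obtained analogous results for densities with an independence structure, and Serdyukova (2026) proved lower bounds for unknown axes. Cai and Low (2004, 2005) developed a general theory for linear functionals, based on moduli of continuity between pairs of convex classes.

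These works leave two questions open. First, the anisotropic results are for fixed $d$. Results in growing dimension concern known isotropic smoothness (McDonald, 2017, for integrated losses; Young, 2026, for the pointwise loss and smoothness at most two), or functions with few relevant variables (Lafferty and Wasserman, 2008; Bertin and Lecué, 2008). How do the anisotropic rates, and the price for adaptation, depend on $d$? Second, the criterion of Klutchnikoff selects one family of rates among many that are not comparable. Which other families can be achieved?

We answer both questions by one pair of matching bounds. To weights $\pi$ on the dyadic bandwidths and a number $\rho$ we attach an explicit family of normalizations $\psi_{\pi,\rho}$. Each of these families is achieved by an estimator. Conversely, the risk of an arbitrary estimator is bounded below by one of them, on all the spaces simultaneously. Both bounds are non-asymptotic and their constants do not depend on $d$. Every direction has its own smoothness and its own radius, and the procedure needs no bound on either. To our knowledge, the converse is new even for fixed $d$.

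The upper bound uses the auxiliary estimators of Kerkyacharian, Lepski and Picard (2001), in the convolution form of Goldenshluger and Lepski (2008). The weights are borrowed from model selection (see Laurent, Ludeña and Prieur, 2008), and the inf–sup combination of pairwise estimators is related to Juditsky and Nemirovski (2020). Our kernels have two scales, a device that goes back to Schucany and Sommers (1977). Here the ratio of the scales grows like the square root of the number of localized variables, which keeps the $L_1$ norm of the product kernel bounded. The lower bound starts from the classical second moment inequality for mixtures. Its main step extracts the weights $\pi$ from the given estimator.

Section 2 introduces the notion of optimality. Section 3 describes the model and the procedure. The results are in Section 4 and are proved in Section 5, using lemmas established in the appendix.

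## 2 Adaptive rates of convergence

### 2.1 Statistical framework

Let $\mathbf P_f$ be the law of the observation, let $f(t)$ be the quantity to estimate, and let $\{\Sigma_\kappa\}_{\kappa\in\mathcal K}$ be a scale of classes. For fixed $q>0$ put
$$R(\tilde f,f)=\big(\mathbf E_f|\tilde f-f(t)|^q\big)^{1/q},\qquad R(\tilde f,\kappa)=\sup_{f\in\Sigma_\kappa}R(\tilde f,f),\qquad R^*(\kappa)=\inf_{\tilde f}R(\tilde f,\kappa).$$

Unless stated otherwise, the constants $C$ and those implied by $\lesssim$, $\gtrsim$, $\asymp$ depend on **three quantities only**: the power $q$, a lower bound $\tau$ on the distance from $t$ to the boundary, and an integer upper bound $b\ge2$ on the smoothness of the class under consideration.

### 2.2 Complete collections of normalizations

**Definition 1.** *A family of normalizations $\psi=\{\psi(\kappa)\}_{\kappa\in\mathcal K}$ is* achievable *if some estimator satisfies $R(\tilde f,\kappa)\lesssim\psi(\kappa)$ for all $\kappa$. A collection of achievable families is* complete *if, for every estimator $\tilde f$, it has a member $\psi$ such that $\psi(\kappa)\lesssim R(\tilde f,\kappa)$ for all $\kappa$.*

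### 2.3 Comparison with previous notions

This is Wald's notion of an essentially complete class, applied to maximal risks and up to constants. The criteria of Lepski (1990), Tsybakov (1998) and Klutchnikoff (2014) are rules for choosing one achievable family. A complete collection lists all the candidates for any such rule, and it remains complete on every subset of $\mathcal K$.

## 3 Statistical model and estimation procedure

### 3.1 Multivariate Gaussian white noise model

We observe
$$Y(\mathrm du)=f(u)\,\mathrm du+\varepsilon W(\mathrm du),\qquad u\in[0,1]^d,$$
where $W$ is a standard white noise, and $d\ge1$ and $\varepsilon>0$ are arbitrary. The point $t$ belongs to $[\tau,1-\tau]^d$, with $0<\tau\le1/2$.

### 3.2 Anisotropic Hölder spaces

Let $\mathcal K$ be the set of parameters $\kappa=(\beta,L_0,L_1,\dots,L_d)$ with $\beta\in(0,\infty)^d$, $L_0>0$ and $L_1,\dots,L_d\ge0$. Let $\mathcal K_b$ be the subset where $\max_i\beta_i\le b$. We write $\lfloor\beta_i\rfloor$ for the largest integer strictly below $\beta_i$. A *section in direction $i$* is a function on $[0,1]$ obtained by freezing all the other variables.

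**Definition 2.** *The class $\Sigma_\kappa=\mathbb H_d(\kappa)$ consists of the functions on $[0,1]^d$ that are bounded by $L_0$ and whose sections $g$ in each direction $i$ satisfy*
$$\|g^{(j)}\|_\infty\le L_i\quad(1\le j\le\lfloor\beta_i\rfloor),\qquad |g^{(\lfloor\beta_i\rfloor)}(v)-g^{(\lfloor\beta_i\rfloor)}(v')|\le L_i|v-v'|^{\beta_i-\lfloor\beta_i\rfloor}.\tag{1}$$

The scale of Klutchnikoff (2014) corresponds to $L_0=\dots=L_d=L$, and we then write $\kappa=(\beta,L)$. Unequal radii allow for irrelevant and weakly relevant variables.

### 3.3 Families of normalizations

Let $\mathbb N=\{0,1,\dots\}$. An index $k\in\mathbb N^d$ stands for the bandwidth $(2^{-k_i})_{i\le d}$. Put
$$|k|=\sum_ik_i,\qquad I(k)=\{i:k_i>0\},\qquad s(k)=\#I(k),\qquad\sigma_k=\varepsilon2^{|k|/2}.$$
With $\alpha_i=\beta_i\wedge2$, the bias term is
$$\mathfrak B_\kappa(k)=\sum_{i=1}^d\mathfrak b_i,\qquad\mathfrak b_i=L_i\,2^{-k_i\alpha_i}\Big(1\wedge\sqrt{s(k)\vee1}\;2^{-k_i}\Big)^{\beta_i-\alpha_i}.$$
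Note that $\mathfrak b_i=L_i$ when $k_i=0$.

*Weights* are numbers $\pi_k\ge0$, $k\in\mathbb N^d$, with $\sum_k\pi_k\le1$. For weights $\pi$ and $\rho\ge0$, define
$$\psi_{\pi,\rho}(\kappa)=\rho+\min\Big\{L_0,\ \inf_{k\in\mathbb N^d}\Big[\mathfrak B_\kappa(k)+\sigma_k\sqrt{1+\log(1/\pi_k)+\log_+(\sigma_k/\rho)}\Big]\Big\}.\tag{2}$$
The square bracket is $+\infty$ if $\pi_k\rho=0$.

### 3.4 Procedure of estimation

**Collection of kernel estimators.** Let $\omega_0=\frac12\mathbf 1_{[-1,1]}$. For an integer $b\ge2$, let $P_2,\dots,P_b$ be the polynomials of degree at most $b$ such that $\int_{-1}^1P_j(v)v^l\,\mathrm dv=\mathbf 1_{j=l}$ for $0\le l\le b$. Put $A_b=(1+2\sum_j\sup_{[-1,1]}|P_j|)^{1/2}$. For $s\ge1$ and $A=A_b\sqrt s$, set
$$\omega_{b,s}(v)=\omega_0(v)-\mathbf 1_{|v|\le A}\sum_{j=2}^b\Big(\int x^j\omega_0(x)\,\mathrm dx\Big)A^{-j-1}P_j(v/A).$$

Consider a pair $z=(k,b)$. Let $s=s(k)\vee1$, $A=A_b\sqrt s$ and $h_i=2^{1-k_i}$. Each direction falls into one of three cases.

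- (a) If $Ah_i\le\tau/2$, put $\omega_{z,i}=h_i^{-1}\omega_{b,s}(\cdot/h_i)$.
- (b) If $h_i\le\tau/2<Ah_i$, put $\omega_{z,i}=h_i^{-1}\omega_0(\cdot/h_i)$.
- (c) If $h_i>\tau/2$, call the direction *flat* for $z$.

On $[0,1]$, let $K_{z,i}\equiv1$ if $i$ is flat, and $K_{z,i}=\omega_{z,i}(\cdot-t_i)$ otherwise. For two pairs $z,y$, let $K_{z,y,i}\equiv1$ if $i$ is flat for at least one of them, and $K_{z,y,i}=(\omega_{z,i}*\omega_{y,i})(\cdot-t_i)$ otherwise. All supports lie in $[0,1]$. Put
$$K_z(u)=\prod_iK_{z,i}(u_i),\qquad K_{z,y}(u)=\prod_iK_{z,y,i}(u_i).$$
We add an index $\circ$, for which $K_\circ=K_{\circ,y}=K_{y,\circ}=0$. The estimators are $\hat f_z=\int K_z\,\mathrm dY$ and $\hat f_{z,y}=\int K_{z,y}\,\mathrm dY$.

**Combination rule.** Let $\mathcal Z$ consist of $\circ$ and all pairs $(k,b)$ with $\pi_k\rho>0$ and $b\ge2$. With $p=q\vee1$, put $w_\circ=0$ and, for $z=(k,b)$,
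$$x_z=b+\log(1/\pi_k)+\log_+(\sigma_k/\rho),\qquad w_z=(1+e)\,\sigma_k\sqrt{2px_z}.$$
The final estimator is
$$\hat f_{\pi,\rho}=\inf_{z\in\mathcal Z}\ \sup_{y\in\mathcal Z}\ \big\{\hat f_z+\hat f_y-\hat f_{z,y}+w_z-w_y\big\}.$$
It is measurable because $\mathcal Z$ is countable, and §5.4 shows that it is almost surely finite.

## 4 Main results

**Theorem 1.** *Let $\tilde f$ be any estimator whose risk $\rho=R(\tilde f,0)$ at the zero function is finite. There exist weights $\pi$ such that, for all $b\ge2$ and all $\kappa\in\mathcal K_b$,*
$$R(\tilde f,\kappa)\ge c(b,q)\,\psi_{\pi,\rho}(\kappa),\qquad\text{where }c(b,q)>0.$$

**Theorem 2.** *For all weights $\pi$, all $\rho\ge0$, all $b\ge2$ and all $\kappa\in\mathcal K_b$,*
$$R(\hat f_{\pi,\rho},\kappa)\le C(b,q,\tau)\,\psi_{\pi,\rho}(\kappa).$$

Every class contains the zero function, so an estimator with $\rho=\infty$ has infinite risk on all of them. The two theorems therefore give the following.

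**Corollary 1.** *The families $\psi_{\pi,\rho}$ form a complete collection, with constants that do not depend on $d$ or $\varepsilon$.*

For equal radii the rates have a closed form. Put
$$\frac1{\bar\beta}=\sum_i\frac1{\beta_i},\qquad\frac1{\bar\alpha}=\sum_i\frac1{\alpha_i},\qquad\nu_i=\frac{\bar\alpha}{\alpha_i},\qquad\mu=\frac{\bar\beta}{2\bar\beta+1},\qquad D=D(\beta)=\prod_i\nu_i^{-\bar\beta/\alpha_i},$$
and
$$N=N(\beta,L)=(LD)^{1-2\mu}\varepsilon^{2\mu},\qquad\phi_\rho(\beta,L)=\min\big\{L,\ N\,[1+\log_+(N/\rho)]^{\mu}\big\},$$
with $\phi_0=L$. We have $\log D=(\bar\beta/\bar\alpha)\sum_i\nu_i\log(1/\nu_i)$, $\sum_i\nu_i=1$ and $\bar\beta/\bar\alpha\le b/2$. Hence
$$1\le D\le d^{b/2},\qquad\text{and also}\quad\mu\le\bar\beta\le b/d.\tag{3}$$

**Theorem 3.** *Let $\beta,\beta^*\in(0,b]^d$ and $L,L_*>0$.*

*(i) Every estimator with $R(\tilde f,0)\le\rho<\infty$ satisfies $R(\tilde f,(\beta,L))\gtrsim\phi_\rho(\beta,L)$. Moreover $R^*(\beta,L)\asymp L\wedge N$.*

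*(ii) Assume that $N_*=N(\beta^*,L_*)<L_*$. There are weights $\pi$ such that*
$$R(\hat f_{\pi,N_*},(\beta,L))\lesssim\phi_{N_*}(\beta,L)$$
*simultaneously for all $\beta\le\beta^*$ (coordinatewise) and all $L\ge L_*$.*

**Corollary 2.** *For all $0<\gamma\le b$, $d\ge1$ and $\varepsilon\le e^{-e}$,*
$$\inf_{\tilde f}\ \sup_{\beta\in(0,\gamma]^d}\frac{R(\tilde f,(\beta,1))}{R^*(\beta,1)}\asymp\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^{\gamma/(2\gamma+d)}.$$

**Corollary 3.** *Fix $d$ and $E\subset(0,\infty)^d$. There are estimators $\tilde f_\varepsilon$ such that*
$$\limsup_{\varepsilon\to0}\ R(\tilde f_\varepsilon,(\beta,1))/R^*(\beta,1)<\infty\quad\text{for every }\beta\in E$$
*if and only if $E$ is at most countable and $\bar\beta$ is constant on $E$.*

### 4.1 Remarks

First, Theorem 3 contains the rate statements of Klutchnikoff (2014). For fixed $d$ and small $\varepsilon$, part (ii) gives the rate of his Theorem 2, including the end-point effect. The constant is now free of $d$ and of the range of $L$. Part (i) gives his Theorem 1: a risk $o(\phi_{N_*})$ at $(\beta,L)$ forces $R(\tilde f,0)\ge N(\beta,L)\varepsilon^{o(1)}$, which is a polynomial loss on every class of larger effective smoothness.

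The difference of domains does not matter. Passing from his cube $(-1,1)^d$ to ours multiplies $\varepsilon$ by $2^{-d/2}$ and the radii by factors in $[1,2^b]$. By (3), this changes $N$ by a bounded factor. For equal radii, our test functions satisfy (1) on the whole of $\mathbb R^d$, as his definition requires (see Appendix B).

Second, $D^{2\mu}\asymp1$ by (3), so the dimension multiplies the classical rate by $D(\beta)$. For $\beta=(\gamma,\dots,\gamma)$,
$$R^*(\beta,L)\asymp\min\Big\{L,\ d^{\max(1,\gamma/2)}\,L^{d/(2\gamma+d)}\,\varepsilon^{2\gamma/(2\gamma+d)}\Big\}.$$
For $\gamma>2$, this exceeds the factor $d$ suggested by the usual bias term $\sum_iLh_i^\gamma$. The usual bound hides the $L_1$ norm of the product kernel, which is exponential in $d$ for a fixed kernel with vanishing second moment.

Third, for fixed $\gamma$ the price in Corollary 2 stays bounded exactly when $\log\log(1/\varepsilon)=O(d)$. If also $d\log d=o(\log(1/\varepsilon))$, the minimax risk for any fixed isotropic smoothness tends to zero. There is thus a range of dimensions where estimation is consistent and adaptation is free. For $d=1$ and $\gamma\le2$, the order in Corollary 2 was found by Shihab and Habib (2026).

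Fourth, the weights carry the information that comparisons of two classes miss. Fix $d$, $L=1$ and a value of $\bar\beta$. Taking $\rho=\varepsilon^{2\mu}$ and $\pi$ uniform on $\{|k|\le2\log_2(1/\varepsilon)\}$ gives the rate $(\varepsilon^2\log\log(1/\varepsilon))^{\mu}$ of Goldenshluger and Lepski (2008) on this level set. Corollary 3 identifies the subsets on which the iterated logarithm can be removed.

Finally, we do not determine exact constants, and we make no claim about the computational cost of the procedure.

## 5 Proofs

### 5.1 Basic notations

Put $k^-=((k_i-1)_+)_{i\le d}$, so that $|k^-|=|k|-s(k)$. For $J\subset\{1,\dots,d\}$, let $k^J$ be obtained from $k$ by setting $k_i=0$ for $i\notin J$. Let $\kappa^J$ be obtained from $\kappa$ by setting $L_i=0$ for $i\in\{1,\dots,d\}\setminus J$.

Each $\mathfrak b_i$ is nondecreasing in $2^{-k_i}$ and in $s(k)$. Hence, for $\kappa\in\mathcal K_b$,
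$$\mathfrak B_\kappa(k^-)\le2^b\mathfrak B_\kappa(k),\qquad\mathfrak B_\kappa(k\wedge\ell)\le\mathfrak B_\kappa(k)+\mathfrak B_\kappa(\ell),\qquad\mathfrak B_\kappa(k^J)\le\mathfrak B_{\kappa^J}(k)+\sum_{i\notin J}L_i.\tag{4}$$

Fix $\varphi\in C^\infty(\mathbb R)$ with $0\le\varphi\le1$, $\varphi(0)=1$ and $\varphi=0$ on $[1/100,\infty)$. For $\delta>0$, the test functions are
$$F_{\kappa,\delta}(u)=c_b\,\delta\,\varphi\Big(\sum_ia_i|u_i-t_i|^{\alpha_i}\Big),\qquad a_i=\begin{cases}L_i/\delta&\text{if }L_i\le\delta,\\(L_i/\delta)^{\alpha_i/\beta_i}&\text{otherwise,}\end{cases}$$
where $c_b$ is given by Lemma 2.

### 5.2 Auxiliary results

**Lemma 1.** *Let $\rho=R(\tilde f,0)\in(0,\infty)$ and $\theta>0$. If $\mathbf P_{f_n}(|\tilde f|>\theta)\ge1/2$ for $n=1,\dots,M$, then*
$$\frac1{M^2}\sum_{n,n'}\exp\big(\langle f_n,f_{n'}\rangle/\varepsilon^2\big)\ge\frac14\Big(\frac\theta\rho\Big)^q.$$

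**Lemma 2.** *There is $c_b\in(0,1/2]$, depending only on $b$, such that the following holds for $\kappa\in\mathcal K_b$, $0<\delta\le L_0$ and $F=F_{\kappa,\delta}$.*

*(i) $2F\in\mathbb H_d(\kappa)$.*

*(ii) If $u\in[0,1]^d$ and $F(u)\ne0$, then $|u_i-t_i|\le H_i:=1\wedge(\delta/L_i)^{1/\beta_i}$ for all $i$.*

*(iii) There is $m\in\mathbb N^d$ with $\mathfrak B_\kappa(m)\le\delta$ and $\operatorname{vol}\{u\in[0,1]^d:F(u)\ne0\}\le2^{-|m|}$.*

**Lemma 3.** *Let $z=(k,b)$ and let $y$ be any index. Then $\|K_z\|_1\le e$, $\varepsilon\|K_z\|_2\le\sigma_k$ and $\varepsilon\|K_{z,y}\|_2\le e\sigma_k$. For $\kappa\in\mathcal K_b$ and $f\in\mathbb H_d(\kappa)$,*
$$\Big|\int K_zf-f(t)\Big|+\Big|\int(K_{z,y}-K_y)f\Big|\le C(b,\tau)\,\mathfrak B_\kappa(k).$$

**Lemma 4.** *Let $\kappa=(\beta,L)\in\mathcal K_b$ have equal radii.*

*(i) For every $k$, $\mathfrak B_\kappa(k)\ge\min\{L,\ 2^{-b/2}LD\,2^{-|k|\bar\beta}\}$.*

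*(ii) For $0<\delta<L$, put $n_i=\beta_i^{-1}\log_2(L/\delta)+\alpha_i^{-1}\log_2(1/\nu_i)$ and $k_i=\lceil n_i\rceil-1$. Then $\mathfrak B_\kappa(k)\le2^b\delta$ and*
$$2^{-d}\,\delta^2(N/\delta)^{1/\mu}\le\sigma_k^2\le\delta^2(N/\delta)^{1/\mu}.$$

### 5.3 Proof of Theorem 1

If $\rho=0$, then $\tilde f=0$ almost surely under every $\mathbf P_f$, and its risk is $L_0=\psi_{\pi,0}(\kappa)$. Assume $\rho>0$. We fix $b$ until the last lines of the proof.

For $\kappa\in\mathcal K_b$, put
$$r=R(\tilde f,\kappa)\ge\rho,\qquad\delta=\delta(\kappa)=4\cdot16^{1/q}\,r/c_b.$$
If $\delta>L_0$, then $\psi_{\pi,\rho}(\kappa)\le\rho+L_0\le Cr$ for all weights. It remains to treat $\mathcal K'=\{\kappa\in\mathcal K_b:\delta\le L_0\}$.

Call $f$ a *witness* for $\kappa\in\mathcal K'$ if $f\in\mathbb H_d(\kappa)$ and $f(t)\ge c_b\delta/2=2\cdot16^{1/q}r$. By Markov's inequality, a witness satisfies $\mathbf P_f(|\tilde f|>16^{1/q}r)\ge1/2$. Lemma 1 has two consequences.

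**(W1)** A witness for $\kappa$ satisfies $\|f\|_2^2\ge\varepsilon^2[1+q\log(r/\rho)]$. This is the case $M=1$, $\theta=16^{1/q}r$.

**(W2)** Let $f_1,\dots,f_M$ be witnesses, possibly for different parameters, with $\|f_n\|_2^2\le2^j\varepsilon^2$ and $\langle f_n,f_{n'}\rangle\le\varepsilon^2$ for $n\ne n'$. Then $M<M_j:=\exp(2^j)$. Otherwise the choice $\theta=16^{1/q}\rho$ would give $1+e\ge4$.

**Step 1. A sparse witness for each class.** Fix $\kappa\in\mathcal K'$. Let $k=k(\kappa)$ minimize $|k|$ subject to $\mathfrak B_\kappa(k)\le\delta$. By Lemma 2, this constraint is feasible, and $F_{\kappa,\delta}$ is a witness with squared norm at most $\delta^22^{-|k|}$. So (W1) gives
$$\sigma_k^2\,[1+q\log(r/\rho)]\le\delta^2.\tag{5}$$

Let $\ell=\ell(\kappa)$ minimize $|\ell|$ subject to $\ell\le k$ and $\mathfrak B_\kappa(\ell)\le2^b\delta$. If $\mathfrak B_\kappa(m)\le2\delta$, then $m\wedge k$ is feasible for this problem by (4). Thus
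$$\mathfrak B_\kappa(m)\le2\delta\quad\Longrightarrow\quad|m|\ge|\ell|.\tag{6}$$
Define the integer $j=j(\kappa)$ by
$$2^{j-1}\le\delta^2/\sigma_\ell^2<2^j.$$
By (5), $j\ge1$ and $2^{|k|-|\ell|}=\sigma_k^2/\sigma_\ell^2<2^j$. The index $k^-$ is also feasible, so
$$s(k)\le|k|-|\ell|\le j-1.\tag{7}$$

Write $I=I(k)$ and $f_\kappa=F_{\kappa^I,\delta}$. This witness depends only on the variables in $I$. Since $\mathfrak B_\kappa(k)\le\delta$,
$$\sum_{i\notin I}L_i\le\delta.\tag{8}$$
Let $m$ be given by Lemma 2(iii) for $\kappa^I$. By (4) and (8), $\mathfrak B_\kappa(m^I)\le2\delta$. Hence $|m|\ge|\ell|$ by (6), and
$$\|f_\kappa\|_2^2\le\delta^22^{-|\ell|}\le2^j\varepsilon^2.\tag{9}$$

We now locate the support of $f_\kappa$. For $i\in I$, let $n$ be the least element of $\mathbb N$ with $\sqrt{s(k)}\,2^{-n}\le H_i$. Then $H_i\le2\sqrt{s(k)}\,2^{-n}$. Suppose that $n<k_i$, and replace $k_i$ by $n$. The $i$-th bias term becomes at most $L_iH_i^{\beta_i}\le\delta$, and the other terms do not increase. By (6) and (7), $k_i-n\le j-1$. This is also true if $n\ge k_i$. Consequently
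$$2H_i\le2\sqrt j\,2^{j-k_i}\le2^{2j-k_i}.$$
So $f_\kappa$ is supported in a box whose $i$-th side is at most $2^{2j-k_i}$ for $i\in I$, and equals $1=2^{-k_i}$ for $i\notin I$.

In the next two steps we fix $j$ and work in $\mathcal K'_j=\{\kappa\in\mathcal K':j(\kappa)=j\}$.

**Step 2. The bandwidths have a small net.** Take $\kappa,\kappa'\in\mathcal K'_j$, with indices $k,k'$. By (7), the intersection of their boxes has volume at most $2^{4j^2-|k\vee k'|}$. Also $\|f_\kappa\|_\infty\le\delta(\kappa)\le2^{j/2}\sigma_k$, and likewise for $\kappa'$. Since $2|k\vee k'|=|k|+|k'|+\|k-k'\|_1$,
$$\langle f_\kappa,f_{\kappa'}\rangle\le\varepsilon^2\,2^{\,j+4j^2-\|k-k'\|_1/2}.$$
This is at most $\varepsilon^2$ when $\|k-k'\|_1\ge10j^2$. By (9) and (W2), every subset of $\{k(\kappa):\kappa\in\mathcal K'_j\}$ with this separation has fewer than $M_j$ elements. Let $\mathcal N_j$ be a maximal such subset. Each $k(\kappa)$, $\kappa\in\mathcal K_j'$, is then at distance less than $10j^2$ from $\mathcal N_j$.

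**Step 3. The classes share a small set of variables.** We construct $U_j\subset\{1,\dots,d\}$ such that
$$\#U_j\le jM_j,\qquad\sum_{i\notin U_j}L_i\le2\delta(\kappa)\quad\text{for all }\kappa\in\mathcal K'_j.\tag{10}$$

Start with $U=\emptyset$. Suppose that some $\kappa\in\mathcal K'_j$ satisfies $\sum_{i\in J}L_i>\delta(\kappa)$, where $J=I(k(\kappa))\setminus U$. Let $E_J$ denote integration over the variables in $J$. Record the function
$$g=f_\kappa-E_Jf_\kappa,$$
replace $U$ by $U\cup J$, and repeat as long as possible.

Each recorded $g$ is a witness. Indeed, $\mathbb H_d(\kappa)$ is convex, symmetric and stable under $E_J$, and it contains $2f_\kappa$. So it contains $g$. Next, $\mathfrak B_{\kappa^J}(0)>\delta$, so the index given by Lemma 2(iii) for $\kappa^J$ is not zero. Therefore
$$E_Jf_\kappa(t)=\int F_{\kappa^J,\delta}\le c_b\delta/2,\qquad g(t)\ge c_b\delta/2.$$

Since $E_J$ is an orthogonal projection, (9) gives $\|g\|_2^2\le2^j\varepsilon^2$. The functions recorded earlier do not depend on the variables in $J$, and $E_Jg=0$, so they are orthogonal to $g$. By (W2), the process stops after fewer than $M_j$ rounds. By (7), each round adds at most $j$ variables. The stopping condition and (8) give (10).

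**Step 4. The weights.** For $\kappa\in\mathcal K'_j$, put $\tilde\ell=\ell^{U_j}$. By (4) and (10), $\mathfrak B_\kappa(\tilde\ell)\le(2^b+2)\delta$. Let $\mathcal C_{j,s}$ be the set of the indices $\tilde\ell$ obtained in this way that have $s(\tilde\ell)=s$.

The support of such an index lies in $U_j$. By Step 2 and (7), its nonzero coordinates differ by less than $11j^2$ from those of one point of $\mathcal N_j$. As $22j^3\le M_j^2$,
$$\#\mathcal C_{j,s}\le M_j\,(jM_j)^s(22j^2)^s\le M_j^{1+3s}.$$
For every $j\ge1$, $s\ge0$ and $\tilde\ell\in\mathcal C_{j,s}$, place the mass $M_j^{-4(s+1)}$ at the point $\tilde\ell^{\,-}$. The total mass is at most $\sum_{j,s}M_j^{-3-s}\le1$. Call the resulting weights $\pi^{(b)}$.

Take $\kappa\in\mathcal K'_j$, and put $s=s(\tilde\ell)$ and $m=\tilde\ell^{\,-}$. Then $\mathfrak B_\kappa(m)\le C\delta$ by (4), and $\sigma_m^2\le2^{-s}\sigma_\ell^2\le2^{1-s-j}\delta^2$. Hence
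$$\sigma_m^2\log(1/\pi^{(b)}_m)\le2^{1-s-j}\delta^2\cdot4(s+1)2^j\le8\delta^2.$$
Moreover $\sigma_m\le\sigma_k\le\delta=Cr$, so (5) gives
$$\sigma_m^2\,[1+\log_+(\sigma_m/\rho)]\le C\delta^2.$$

Finally, let $\pi=\sum_{b\ge2}2^{1-b}\pi^{(b)}$. Replacing $\pi^{(b)}$ by $\pi$ increases $\sigma_m^2\log(1/\pi_m)$ by at most $b\delta^2$. Using the index $m$ in (2), we obtain $\psi_{\pi,\rho}(\kappa)\le\rho+C\delta\le Cr$. All the constants depend only on $b$ and $q$. ∎

### 5.4 Proof of Theorem 2

Let $f\in\mathbb H_d(\kappa)$. The statistic $\hat g_{z,y}=\hat f_z+\hat f_y-\hat f_{z,y}$ is symmetric in $(z,y)$. Put
$$\Delta_z=\sup_y|\mathbf E_f\hat g_{z,y}-f(t)|,\qquad\zeta=\sup_{z,y}\big(|\hat g_{z,y}-\mathbf E_f\hat g_{z,y}|-w_z-w_y\big)_+.$$
Fix $z_0\in\mathcal Z$. For all $y$ and $z$,
$$\hat g_{z_0,y}+w_{z_0}-w_y\le f(t)+\Delta_{z_0}+2w_{z_0}+\zeta,$$
$$\hat g_{z,z_0}+w_z-w_{z_0}\ge f(t)-\Delta_{z_0}-2w_{z_0}-\zeta.$$
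The first line bounds the inf–sup from above and the second bounds it from below. Thus
$$|\hat f_{\pi,\rho}-f(t)|\le\inf_{z\in\mathcal Z}(\Delta_z+2w_z)+\zeta.$$
By Lemma 3, $\Delta_\circ\le(1+e)L_0$ and $\Delta_{(k,b)}\le C\mathfrak B_\kappa(k)$. The infimum is therefore at most $C\psi_{\pi,\rho}(\kappa)$. Since $p\ge q$, it remains to prove that $\mathbf E_f\zeta^p\le C\rho^p$.

Let $\xi_z$ and $\xi_{z,y}$ be the centred versions of $\hat f_z$ and $\hat f_{z,y}$. They vanish when an index is $\circ$. With $v_z=w_z/(1+e)$,
$$\zeta\le2\sup_z(|\xi_z|-v_z)_++\sup_{z,y}(|\xi_{z,y}|-ev_z-ev_y)_+.$$
A centred Gaussian variable $\xi$ with standard deviation at most $\sigma$ satisfies
$$\mathbf E\big(|\xi|-\sigma\sqrt{2px}\big)_+^p\le C\sigma^pe^{-px},\qquad x\ge0.\tag{11}$$
By the definition of $x_z$, the sums over $z=(k,b')\in\mathcal Z$ satisfy
$$\sum_z\sigma_k^pe^{-px_z}\le\rho^p\sum_{k}\sum_{b'\ge2}\pi_ke^{-b'}\le\rho^p,\qquad\sum_ze^{-px_z}\le1.$$

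Apply (11) to $\xi_z$ with $\sigma=\sigma_k$ and $x=x_z$. If $z$ and $y$ have bandwidth indices $k$ and $\ell$, apply it to $\xi_{z,y}$ with $\sigma=e(\sigma_k\wedge\sigma_\ell)$ and $x=x_z+x_y$. This choice is allowed by Lemma 3 and symmetry, and $\sigma\sqrt{2px}\le ev_z+ev_y$. Bounding the $p$-th power of each supremum by the corresponding sum gives $\mathbf E_f\zeta^p\le C\rho^p$. ∎

### 5.5 Proof of Theorem 3

**Part (i).** Since $\phi_\rho$ is nonincreasing in $\rho$, we may take $\rho=R(\tilde f,0)$. The case $\rho=0$ is clear. Otherwise put $X=1+\log_+(N/\rho)$ and $\delta=NX^\mu$, and consider any $k$.

If $\sigma_k\le\delta/\sqrt X$, then
$$LD\,2^{-|k|\bar\beta}=N^{2\bar\beta+1}\sigma_k^{-2\bar\beta}\ge\delta,$$
and Lemma 4(i) gives $\mathfrak B_\kappa(k)\gtrsim L\wedge\delta$. If $\sigma_k>\delta/\sqrt X\ge N/\sqrt X$, then
$$1+\log_+(\sigma_k/\rho)\ge X-\tfrac12\log X\ge X/2,$$
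and the stochastic term in (2) is at least $\delta/\sqrt2$. Thus $\psi_{\pi,\rho}\gtrsim\phi_\rho$ for all weights, and Theorem 1 gives the lower bound. In particular $R^*\gtrsim L\wedge N$.

If $N\ge L$, the zero estimator attains this order. If $N<L$, take $k$ from Lemma 4(ii) with $\delta=N$, and apply Theorem 2 with $\pi_k=1$ and $\rho=N$.

**Part (ii).** Let $k^*$ be given by Lemma 4(ii) for $(\beta^*,L_*)$ and $\delta=N_*$. Stars will mark the corresponding quantities. Since $\sum_{n\in\mathbb Z}2^{-|n|}=3$, the numbers
$$\pi_k=3^{-d}\,2^{-\|k-k^*\|_1}$$
are weights.

Fix $\beta\le\beta^*$ and $L\ge L_*$. On the unit cube $\mathbb H_d(\beta^*,L_*)\subset\mathbb H_d(\beta,L)$, so part (i) gives $N_*\lesssim\phi_{N_*}(\beta,L)$. Put
$$u=1/\bar\beta,\qquad X=1+\log_+(N/N_*),\qquad\delta=N\,[(1+u)^2X]^\mu.$$
As $\mu=1/(2+u)$, we have $\delta\asymp NX^\mu$. Hence $\phi_{N_*}\asymp L\wedge\delta$ and $\log_+(\delta/N_*)\lesssim X$.

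If $\delta\ge L$, then $\psi_{\pi,N_*}\le N_*+L\lesssim\phi_{N_*}$. Otherwise, Lemma 4(ii) provides $k$ with
$$\mathfrak B_\kappa(k)\lesssim\delta,\qquad\sigma_k^2\le\frac{\delta^2}{(1+u)^2X}.\tag{12}$$
We bound the distance from $k$ to $k^*$. Since $\sigma_k\le\delta$ and $\sigma_{k^*}^2\ge2^{-d}N_*^2$, we have $|k|-|k^*|\le d+CX$. Since $n_i\ge(\beta_i^*)^{-1}\log_2(L_*/\delta)$,
$$k_i^*-k_i\le1+\frac1{\beta_i^*}\log_2\frac\delta{N_*}+\frac1{\alpha_i^*}\log_2\frac1{\nu_i^*}.$$
Summing, and using $1/\bar\beta^*\le u$, we get
$$\sum_i(k_i^*-k_i)_+\le d+u\,[CX+\log_2D(\beta^*)].$$
By (3), $d\le bu$ and $\log D(\beta^*)\lesssim u$. Therefore
$$\|k-k^*\|_1=|k|-|k^*|+2\sum_i(k_i^*-k_i)_+\lesssim(1+u)^2X.$$
It follows that $1+\log(1/\pi_k)+\log_+(\sigma_k/N_*)\lesssim(1+u)^2X$. With (12), this gives $\psi_{\pi,N_*}\lesssim N_*+\delta\lesssim\phi_{N_*}$. Theorem 2 completes the proof. ∎

### 5.6 Proof of Corollaries 2 and 3

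**Corollary 2.** Put $T=\log(1/\varepsilon)\ge e$ and $V=T/\log T\ge\sqrt T$. Let $\beta^*=(\gamma,\dots,\gamma)$, $L_*=1$ and $\mu_*=\gamma/(2\gamma+d)$. We must show that the price is of order $V^{\mu_*}$.

*Upper bound.* If $N_*\ge1$, all the minimax risks are of order one, by Theorem 3(i) and inclusion. The zero estimator then suffices. Otherwise, Theorem 3 bounds the ratio at $\beta$ by $CX^\mu$, with $X=1+\log_+(N/N_*)$. Put $y=(\mu_*-\mu)\log T\ge0$. By (3),
$$X\le1+\tfrac b2\log d+2yV\le\big(1+\tfrac b2\log d\big)(1+2y)V.$$
Since $\mu\le\min(b/d,1/2)$ and $V^{\mu-\mu_*}\le e^{-y/2}$,
$$X^\mu\lesssim(1+2y)^{1/2}e^{-y/2}\,V^{\mu_*}\lesssim V^{\mu_*}.$$

*Lower bound.* The price is at least one. We may therefore assume that $\mu_*\log T>2$ and that $T$ exceeds a large constant. Then $d\le b\log T$. Choose the isotropic $\beta$ with $\mu=\mu_*-1/\log T$. For large $T$, (3) gives
$$N\le d^{b/2}e^{-2V}\le1/T,\qquad N/N_*\ge d^{-b/2}e^{2V}\ge T^2e^V.$$
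If the ratio of an estimator at $\beta^*$ exceeds $T\ge V^{\mu_*}$, there is nothing to prove. Otherwise $R(\tilde f,0)\le CTN_*\le T^2N_*$. By Theorem 3(i), its ratio at $\beta$ is then at least a constant times $T\wedge V^\mu\ge V^{\mu_*}/e$. ∎

**Corollary 3.** Here constants may also depend on $d$ and $\bar\beta$. For each $\beta$, $R^*(\beta,1)$ is of order $\varepsilon^{2\mu}$.

Suppose that the estimators exist. If $E$ contained two points with different values of $\bar\beta$, Theorem 3(i) would give a logarithmic loss at the rougher one. So $\bar\beta$ is constant on $E$. Put $\delta=\varepsilon^{2\mu}$. Then $E$ is the union over $n\ge2$ of the sets
$$E_n=\{\beta\in E\cap(0,n]^d:\ R(\tilde f_\varepsilon,(\beta,1))\le n\delta\ \text{ for all }\varepsilon\le1/n\}.$$
By Theorem 1, for small $\varepsilon$ there are weights $\pi$ such that each $\beta\in E_n$ has an index $k$ with
$$\mathfrak B_{(\beta,1)}(k)+\sigma_k\sqrt{1+\log(1/\pi_k)}\le C_n\delta.$$
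As $\mathfrak b_i\ge2^{-k_i\beta_i}$, we get $k_i\ge\beta_i^{-1}\log_2(1/\delta)-C_n'$. Hence $\sigma_k/\delta$ is bounded below, which forces $\pi_k\ge c_n>0$. The bound $\sigma_k\le C_n\delta$ controls $|k|$ from above, so $k_i=\beta_i^{-1}\log_2(1/\delta)+O(1)$. Any finitely many distinct points of $E_n$ thus have distinct indices for small $\varepsilon$. This gives $\#E_n\le1/c_n$.

Conversely, enumerate $E$ and take $\rho=\delta=\varepsilon^{2\mu}$. Place the mass $2^{-n}$ at the index that Lemma 4(ii) assigns to the $n$-th point. Then $\psi_{\pi,\rho}(\beta,1)=O(\delta)$ for each $\beta\in E$, and Theorem 2 applies. ∎

## A Proof of Lemma 1

Let $Z=M^{-1}\sum_n\mathrm d\mathbf P_{f_n}/\mathrm d\mathbf P_0$. By the Cameron–Martin formula, $\mathbf E_0Z^2$ is the left-hand side of the claim. For $\Omega=\{|\tilde f|>\theta\}$, the Cauchy–Schwarz and Markov inequalities give
$$\tfrac14\le(\mathbf E_0Z\mathbf 1_\Omega)^2\le\mathbf E_0Z^2\cdot\mathbf P_0(\Omega)\le\mathbf E_0Z^2\cdot(\rho/\theta)^q.\qquad∎$$

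## B Proof of Lemma 2

**Part (i).** Fix a direction and drop its index. Let $[g]$ be the least constant for which (1) holds on the interval considered.

Let $G$ be smooth, with derivatives of orders $1,\dots,b+1$ bounded by $M$ on $[0,4]$. Then $[G(|\cdot|^\alpha)]\le C(b)M$ on $[-2,2]$, for the following reasons.

- If $\beta\le1$, we have $\big||v|^\beta-|v'|^\beta\big|\le|v-v'|^\beta$.
- If $1<\beta\le2$, the derivative is the product of the Lipschitz function $G'(|v|^\beta)$ and of $\beta\operatorname{sgn}(v)|v|^{\beta-1}$. The latter is $(\beta-1)$-Hölder with constant at most 4.
- If $\beta>2$, the function is $G(v^2)$, whose derivatives of orders $1,\dots,b$ are at most $C(b)M$.

Up to translation, a section of $F$ is $g(v)=c_b\delta\,\varphi(y+a|v|^\alpha)$, with $y\ge0$ and $|v|\le1$. If $a<1$, take $G(x)=\varphi(y+ax)$. This gives $[g]\le Cc_b\delta a=Cc_bL_i$.

If $a\ge1$, take $G(x)=\varphi(y+x)$. The function $G(|\cdot|^\alpha)$ vanishes outside $[-1,1]$, so its bound holds on all of $\mathbb R$. Dilating by $a^{1/\alpha}\ge1$ gives $[g]\le Cc_b\delta a^{\beta/\alpha}=Cc_bL_i$ on $\mathbb R$.

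Since also $2|F|\le\delta\le L_0$, a sufficiently small $c_b$ proves (i).

**Part (ii).** This is clear if $L_i\le\delta$. Otherwise $F(u)\ne0$ implies $|u_i-t_i|\le a_i^{-1/\alpha_i}=H_i$.

**Part (iii).** If $\sum_ia_i\le1$, then $\mathfrak B_\kappa(0)=\delta\sum_ia_i\le\delta$, and we take $m=0$. Otherwise choose $\lambda>0$ with
$$\sum_i\min(a_i,\lambda/\alpha_i)=1.\tag{13}$$
Let $J=\{i:a_i>\lambda/\alpha_i\}$ and $s=\#J$. Then $s\ge1$ and $s\lambda/2\le1$. For $i\in J$, put
$$\eta_i=\Big(\frac\lambda{\alpha_ia_i}\Big)^{1/\alpha_i}<1,\qquad m_i=\lceil\log_2(1/\eta_i)\rceil,$$
so that $\eta_i/2<2^{-m_i}\le\eta_i$. For $i\notin J$, put $m_i=0$.

*The bias.* If $i\notin J$, then $a_i\le1$ and $\mathfrak b_i=L_i=\delta a_i$. If $i\in J$, we claim that $\mathfrak b_i\le\delta a_i\eta_i^{\alpha_i}=\delta\lambda/\alpha_i$. This is immediate when $L_i=\delta a_i$. In the remaining case $\beta_i>2$ and $L_i=\delta a_i^{\beta_i/2}$, so
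$$\mathfrak b_i\le\delta a_i\eta_i^2\,(sa_i\eta_i^2)^{\beta_i/2-1},\qquad sa_i\eta_i^2=s\lambda/2\le1.$$
Now (13) gives $\mathfrak B_\kappa(m)\le\delta$.

*The volume.* We have $\Gamma(1+x)\le(2x)^x$ for $x\ge1/2$. Hence, for $0<\alpha\le2$,
$$\int_{\mathbb R}e^{-100|v|^\alpha/\alpha}\,\mathrm dv=2\,\Gamma(1+1/\alpha)\,(\alpha/100)^{1/\alpha}\le2\cdot50^{-1/\alpha}\le\tfrac12e^{-1/\alpha}.\tag{14}$$
Put $Q_i=\int_0^1\exp(-100a_i|v-t_i|^{\alpha_i}/\lambda)\,\mathrm dv$. For $i\in J$, a change of variable in (14) gives $Q_i\le\frac12\eta_ie^{-1/\alpha_i}$. For $i\notin J$, the exponent $\alpha_ia_i/\lambda$ is at most one, and Jensen's inequality gives
$$Q_i\le\Big(\int_0^1e^{-100|v-t_i|^{\alpha_i}/\alpha_i}\,\mathrm dv\Big)^{\alpha_ia_i/\lambda}\le e^{-a_i/\lambda}.$$
On $\{F\ne0\}$ we have $100\sum_ia_i|u_i-t_i|^{\alpha_i}<1$. By (13),
$$\operatorname{vol}\{F\ne0\}\le e^{1/\lambda}\prod_iQ_i\le\prod_{i\in J}\frac{\eta_i}2\le2^{-|m|}.\qquad∎$$

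## C Proof of Lemma 3

By construction, $\omega_{b,s}$ has integral one and its moments of orders $1,\dots,b$ vanish. The difference $\omega_{b,s}-\omega_0$ is supported in $[-A,A]$ and is bounded by $A_b^2/(2A^3)=1/(2sA)$. Hence, for $0<\gamma\le b$,
$$\|\omega_{b,s}\|_1\le1+\frac1s,\qquad\|\omega_{b,s}\|_2^2\le2,\qquad\int|v|^\gamma|\omega_{b,s}(v)|\,\mathrm dv\le1+\frac{A^\gamma}s\le Cs^{(\gamma-2)_+/2}.\tag{15}$$

**Norms.** Put $\lambda_{z,i}=\|K_{z,i}\|_1\in[1,2]$. This equals one except in case (a), which occurs in at most $s$ directions. So $\prod_i\lambda_{z,i}\le(1+1/s)^s\le e$. In all three cases $\|K_{z,i}\|_2^2\le2^{k_i}$.

The assertions involving $y$ are trivial for $y=\circ$, so assume $y\ne\circ$. Then
$$\|K_{z,y,i}\|_1\le\lambda_{z,i}\lambda_{y,i},\qquad\|K_{z,y,i}\|_2\le\lambda_{y,i}2^{k_i/2}.$$
This is clear if $K_{z,y,i}\equiv1$, and follows from Young's inequality otherwise. Taking products proves the norm bounds.

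**Bias.** Let $g$ be a section of $f$ in direction $i$. In cases (a) and (b), for $|v_0-t_i|\le\tau/2$,
$$\Big|\int\omega_{z,i}(v)g(v_0+v)\,\mathrm dv-g(v_0)\Big|\le C\mathfrak b_i.\tag{16}$$
In case (a), Taylor's formula and (15) bound the left side by $CL_ih_i^{\beta_i}s^{(\beta_i-\alpha_i)/2}$, and $\sqrt s\,2^{-k_i}\le1$. In case (b), the symmetry of $\omega_0$ bounds it by $L_ih_i^{\alpha_i}$, and $\sqrt s\,2^{-k_i}\ge\tau/(4A_b)$. This proves (16). In case (c), $2^{-k_i}>\tau/4$, so the oscillation of $g$ is at most $L_i\le C\mathfrak b_i$.

It follows in all cases that
$$\Big|\int K_{z,i}\,g-g(t_i)\Big|\le C\mathfrak b_i,\qquad\Big|\int(K_{z,y,i}-K_{y,i})\,g\Big|\le C\mathfrak b_i.\tag{17}$$
Only the second bound needs comment. Its left side vanishes if $i$ is flat for $y$. If $i$ is flat for $z$ only, it is at most $\lambda_{y,i}$ times the oscillation of $g$. Otherwise we integrate (16) against $|\omega_{y,i}(v_0-t_i)|$.

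Finally, write
$$K_{z,y}-K_y=\sum_{i=1}^d\Big(\bigotimes_{l<i}K_{z,y,l}\Big)\otimes(K_{z,y,i}-K_{y,i})\otimes\Big(\bigotimes_{l>i}K_{y,l}\Big).$$
In the $i$-th term, integrate first in $u_i$ and use (17). The product of the $L_1$ norms of the other factors is at most $e^2$. Summing over $i$ gives $|\int(K_{z,y}-K_y)f|\le C\mathfrak B_\kappa(k)$. The same telescoping, between $K_z$ and the Dirac mass at $t$, bounds $|\int K_zf-f(t)|$. ∎

## D Proof of Lemma 4

**Part (i).** Assume that $\delta:=\mathfrak B_\kappa(k)<L$. Then all $k_i$ are positive, so $s(k)=d$. Put $y_i=(L/\delta)^{\alpha_i/\beta_i}2^{-k_i\alpha_i}$.

If $\beta_i\le2$ or $\sqrt d\,2^{-k_i}\ge1$, then $y_i\le\mathfrak b_i/\delta$. Otherwise $\mathfrak b_i/\delta=y_i(dy_i)^{\beta_i/2-1}$, so $y_i\le\max(1/d,\mathfrak b_i/\delta)$. Thus $\sum_iy_i\le2$. The weighted arithmetic–geometric mean inequality gives $\prod_i(y_i/\nu_i)^{\nu_i}\le2$. Raising this to the power $\bar\beta/\bar\alpha\le b/2$, we obtain
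$$(L/\delta)\,D\,2^{-|k|\bar\beta}\le2^{b/2}.$$

**Part (ii).** In the proof of Lemma 2(iii), all the $a_i$ now exceed one. So $\lambda=\bar\alpha$ solves (13), $\eta_i=2^{-n_i}$ for every $i$, and $k=m^-$. By (4), $\mathfrak B_\kappa(k)\le2^b\delta$. The bounds on $\sigma_k$ follow from $\sum_in_i-d\le|k|\le\sum_in_i$ and from
$$\varepsilon^2\,2^{\sum_in_i}=\varepsilon^2(LD/\delta)^{1/\bar\beta}=\delta^2(N/\delta)^{1/\mu}.\qquad∎$$
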